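# On the Minimax Rate of Out-of-Sample Prediction with Noisy Fixed-Rank Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax out-of-sample prediction error in the fixed-design error-in-variables model of Agarwal, Shah and Shen. The $n\times p$ training and $m\times p$ test covariates have fixed ranks $r\ge r'$, bounded entries and balanced spectra, and the test row space lies in the training row space. Entries are seen with probability $\rho$, under subgaussian noise of unknown law and scale $K\ge1$. For bounded expected responses and $\tau=\rho/K^2$, the rate is

$$1\wedge\Big(\frac1n+\frac1{p\tau}+\frac1{(n+m)p\tau^2}+\frac1{n\,(np\tau^2)^{2(r-r')}}\Big),$$

for all sample sizes and without logarithmic factors. The last term is the cost of latent factors that occur in the training data but not in the test data. When the first three terms vanish, we find two further sharp thresholds for consistency. Knowing the response noise variance lowers the exponent $2(r-r')$ to $r-r'$. Fitting a coefficient vector before seeing the test covariates raises it to $2r$.

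## 1 Introduction

We study the limits of prediction from corrupted low-rank covariates. The data follow

$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i\quad(i\le n),\qquad z_i=(x_i+w_i)\circ\pi_i\quad(i\le n+m).$$

The vectors $x_i\in\mathbb R^p$ are deterministic and unobserved, $w_i$ is noise of scale $K$, and the mask $\pi_i$ keeps each entry with probability $\rho$. The task is to estimate $\langle x_i,\beta^*\rangle$ on the $m$ unlabeled rows.

Agarwal, Shah and Shen (2020) analyze principal component regression (PCR) in this model. Under balanced spectra and a subspace inclusion condition, their prediction bound scales as $\rho^{-4}$. For constant $\rho$, and ignoring logarithms, it vanishes when $p=o(n(n\wedge m))$ and $n=o(p^2)$. They leave open which scalings of $(n,m,p)$ permit consistency. They also stress that their coefficient vector is learned without the test covariates. This suggests two questions.

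> **Q1:** What is the smallest achievable prediction error, as a function of $(n,m,p,\rho,K)$?
>
> **Q2:** Is anything lost by fitting the coefficient vector before seeing the test covariates?

### 1.1 Contributions

All results assume fixed ranks, bounded covariates and expected responses, balanced spectra, and subspace inclusion (Section 3). Write

$$\tau=\rho/K^2,\qquad \lambda=np\tau^2,\qquad h=r-r',$$

where $r$ and $r'$ are the training and test ranks.

*Minimax rate.* For Q1, we prove matching upper and lower bounds at the rate in the abstract. Consistent prediction is possible exactly when $n$, $p\tau$, $(n+m)p\tau^2$ and $n\lambda^{2h}$ all diverge. Existing guarantees for recovering the training factors require large $\lambda$. Prediction can tolerate polynomially small $\lambda$, and the rank gap $h$ decides how small.

*Known response variance.* Suppose the first three of these quantities diverge. If the response noise variance is known, the threshold becomes $n\lambda^h\to\infty$. This is sharp even for Gaussian noise of known variances.

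*Fitting before seeing the test covariates.* For Q2, suppose $n$ and $p\tau$ diverge. A coefficient vector computed from training data alone can be consistent for prediction exactly when $n\lambda^{2r}\to\infty$. This limits every method that estimates $\beta^*$ first, including PCR.

### 1.2 Organization

Section 2 gives the estimator, Section 3 the assumptions, and Section 4 the results. Section 5 translates them to synthetic controls. Sections 6 and 7 cover earlier work and open problems. The proofs are in Appendices A–D.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $s_k(A)$ for the $k$th singular value. The matrix $\mathrm{off}(A)$ is $A$ with its diagonal set to zero, and $A_I$ consists of the rows indexed by $I$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $r$ and on the constant $\kappa$ of Assumption 3.4.

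## 2 Prediction from Path Moments

### 2.1 Observations

Set missing entries to zero and let $\tilde z_i=z_i/(\rho\sqrt p)$ be the rows of $\tilde Z$. The estimator is given $\rho,r,r'$ and $\kappa$. It treats one test row $i_0$ at a time, and outputs zero if $n<4r+2$.

### 2.2 Description of Algorithm

*I: Splitting.* If $m>n$, call the test rows the *source* and put $q=r'$. Otherwise the training rows are the source and $q=r$. Draw uniformly at random the following disjoint sets:

- sets $I,J$ of source rows other than $i_0$, each of size $N=\lfloor(n\vee m)/4\rfloor$;
- sets $R_1,\dots,R_{2r+1}$ of training rows, each of size $\lfloor n/(4r+2)\rfloor$.

*II: Probes.* Let $\mathcal C$ be the convex set of $N\times N$ matrices $[\langle a_i,b_j\rangle]$ formed from vectors of norm at most one. Let $\hat G$ be the Frobenius projection of $G=\tilde Z_I\tilde Z_J^T$ onto $\mathcal C$. Let $\hat U\hat D\hat V^T$ be the rank-$q$ truncated SVD of $\hat G/N$. Define

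$$P_1=\tilde Z_I^T\hat U\hat D/\sqrt N,\qquad P_2=\tilde Z_J^T\hat V\hat D/\sqrt N,\qquad P=[P_1,P_2].$$

*III: Moments.* Let $T_\ell$ and $g_\ell$ be the averages of $\mathrm{off}(\tilde z_i\tilde z_i^T)$ and $y_i\tilde z_i$ over $i\in R_\ell$. Put $\hat M_0=P_1^TP_2$ and

$$\hat M_1=\begin{pmatrix}P^TT_1P&P^Tg_1\\ g_1^TP&\star\end{pmatrix},\qquad \hat M_k=[T_1P,\,g_1]^T\,T_2\cdots T_{k-1}\,[T_kP,\,g_k]\quad(k\ge2).$$

The corner entry $\star$ is omitted from all comparisons unless stated otherwise.

*IV: Fitting and prediction.* Let $\Theta$ be the compact set of tuples $\vartheta=(\Sigma,\beta,Q_1,Q_2)$, with $\Sigma\in\mathbb R^{r\times r}$, $\beta\in\mathbb R^r$ and $Q_1,Q_2\in\mathbb R^{r\times q}$, such that the last $r-q$ rows of $Q_1,Q_2$ vanish and

$$\kappa I\preceq\Sigma\preceq I,\quad \|\beta\|^2\le1/\kappa,\quad \|Q_1\|,\|Q_2\|\le1,\quad s_q(Q_1^TQ_2)\ge\kappa^3/16.$$

With $B=[Q_1,Q_2,\beta]$, define

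$$M_0(\vartheta)=Q_1^TQ_2,\qquad M_k(\vartheta)=B^T\Sigma^kB\ \ (k\ge1),\qquad \alpha(\vartheta)=M_0^{-1}Q_1^T\beta.$$

Let $\hat\vartheta$ minimize $\max_{k\le2(r-q)+1}\|M_k(\vartheta)-\hat M_k\|_{\max}$ over $\Theta$. Output $\tilde z_{i_0}^TP_2\,\alpha(\hat\vartheta)$, truncated to $[-1,1]$.

Step II is a semidefinite program. Step IV is a search whose dimension is bounded in terms of $r$.

## 3 Problem Setup

Let $X$ and $X'$ have rows $(x_i)_{i\le n}$ and $(x_i)_{i>n}$. Fix $1\le r'\le r$ and $0<\kappa\le1/(144r^4)$. The upper limit on $\kappa$ is used only in the lower bounds. Throughout, $n,p\ge r$, $m\ge r'$, $\rho\in(0,1]$ and $K\ge1$.

### 3.1 Assumptions

**Assumption 3.1 (Response noise).** The $\varepsilon_i$ are independent, with $\mathbb Ee^{s\varepsilon_i}\le e^{s^2/2}$ for all $s$.

**Assumption 3.2 (Covariate noise and missing values).** The $w_i$ are independent, with $\mathbb Ee^{\langle a,w_i\rangle}\le e^{K^2\|a\|^2/2}$ for all $a$. Entries are observed independently with probability $\rho$. The masks and the two kinds of noise are mutually independent.

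The noise laws are unknown and may vary by row. Coordinates of $w_i$ may be dependent.

**Assumption 3.3 (Boundedness).** All entries of $X,X',X\beta^*$ and $X'\beta^*$ lie in $[-1,1]$.

**Assumption 3.4 (Balanced spectra).** $X$ and $X'$ have ranks $r$ and $r'$, with $s_r(X)^2\ge\kappa np$ and $s_{r'}(X')^2\ge\kappa mp$.

**Assumption 3.5 (Subspace inclusion).** $\mathrm{rowspan}(X')\subseteq\mathrm{rowspan}(X)$.

Let $\mathcal P$ be the class of models satisfying these assumptions. For fixed ranks and up to constants, they are the model assumptions of Corollary 4.3 of Agarwal et al. (2020), without its lower limits on $\rho$ and on the signal-to-noise ratio.

## 4 Main Results

### 4.1 Out-of-Sample Prediction

> **Q1:** What is the smallest achievable prediction error, as a function of $(n,m,p,\rho,K)$?

Define

$$\mathcal R=\inf_{\hat y}\sup_{\mathcal P}\ \mathbb E\,\frac1m\|\hat y-X'\beta^*\|^2,$$

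where $\hat y$ may use all observations and may be randomized.

**Theorem 4.1.** *Under the setup of Section 3,*

$$\mathcal R\asymp1\wedge\Big(\frac1n+\frac1{p\tau}+\frac1{(n+m)p\tau^2}+\frac1{n\lambda^{2h}}\Big).$$

*The estimator of Section 2 attains the upper bound.*

*Interpretation.* If $\rho=K=1$, the rate is $1/(n\wedge p)$, so no relative scaling of $(n,m,p)$ is needed. If $K=1$ and $n\asymp m\asymp p$, the rate is $1\wedge(\rho n)^{-1}$, against the PCR guarantee $\tilde O((\rho^4n)^{-1})$.

The fourth term matters when $\lambda<1$. Consistency then requires $p\gg n$ and $m\gg n$. The test rows reveal $r'$ directions, while the other $h$ training factors confound the regression on those directions.

To see where the exponent comes from, take $K=1$ and link two training rows when they share an observed column. A row has about $\lambda$ links on average, so most rows are isolated when $\lambda$ is small. There are nevertheless about $n\lambda^{2h}$ paths through $2h+1$ rows, and these suffice to remove the confounding. Conversely, we construct models with different test responses in which every tree on at most $2h$ rows has exactly the same data distribution.

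That construction uses two-valued noise of unknown variance. Let $\mathcal R_\sigma$ be the minimax risk when the estimator is also told $\sigma^2=n^{-1}\sum_i\mathrm{Var}(\varepsilon_i)$. Let $\mathcal R_{\rm Gauss}\le\mathcal R_\sigma$ be the minimax risk over the submodel with $\varepsilon_i\sim N(0,1)$ and $w_i\sim N(0,K^2I)$.

**Theorem 4.2.** *Under the setup of Section 3, let $n$, $p\tau$ and $(n+m)p\tau^2$ diverge. Then*

$$\mathcal R_\sigma\to0\iff\mathcal R_{\rm Gauss}\to0\iff n\lambda^h\to\infty.$$

*Interpretation.* One scalar halves the exponent. The dependence on $h$ persists for Gaussian noise, including fully observed data with growing $K$.

### 4.2 Fitting Before Seeing the Test Covariates

> **Q2:** Is anything lost by fitting the coefficient vector before seeing the test covariates?

PCR applies a fitted $\hat\beta$ to a de-noised test matrix. We evaluate $\hat\beta$ on the noiseless test matrix:

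$$\mathcal R_{\rm train}=\inf_{\hat\beta}\sup_{\mathcal P}\ \mathbb E\,\frac1m\|X'(\hat\beta-\beta^*)\|^2.$$

Here $\hat\beta$ is any possibly randomized function of $(y_i,z_i)_{i\le n}$, with no constraint on its norm.

**Theorem 4.3.** *Under the setup of Section 3, let $n$ and $p\tau$ diverge. Then $\mathcal R_{\rm train}\to0$ if and only if $n\lambda^{2r}\to\infty$. When $K=1$, the same holds if the entries of $X'\hat\beta$ are truncated to $[-1,1]$.*

*Interpretation.* Noisy test covariates available during fitting can be worth more than exact ones supplied afterwards. For example, let $p=m=n^2$ and $\tau=n^{-b}$ with $0\le b<2$, so that $\lambda=1$ at $b=3/2$.

| Setting | Consistency holds exactly when |
|---|---|
| Coefficients fitted on training data alone | $b<\frac32+\frac1{4r}$ |
| All data, $h\ge1$ | $b<\frac32+\frac1{4h}$ |
| All data and $\sigma^2$, $h\ge1$ | $b<\frac32+\frac1{2h}$ |
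| All data, $h=0$ | every $b<2$ |

## 5 Synthetic Controls

In synthetic controls (Abadie et al., 2010), rows are time periods, columns are control units, and $X'\beta^*$ is the expected counterfactual trajectory. The gap $h$ counts factor directions that are active before treatment and absent afterwards. Subspace inclusion permits such directions, and Theorem 4.1 quantifies their cost. Theorem 4.3 applies to all weights computed from pre-treatment outcomes. In the regimes above, the controls' post-treatment outcomes make consistent estimation possible where no such weights are uniformly consistent.

## 6 Related Works

### 6.1 Prediction with Error-in-Variables

Agarwal et al. (2021) and Bing et al. (2021) give out-of-sample upper bounds for PCR under random designs. The lower bound of Agarwal et al. (2020) concerns parameter estimation at $\rho=1$ and bounded signal-to-noise ratio.

The closest minimax result we know is Xia (2026), on predicting a new column from a noisy, incomplete low-rank matrix. It assumes comparable dimensions, at least polylogarithmically many observations per row, and held-out rows that span all factors. Its two error terms correspond to our first two. Dang, Patil and Rinaldo (2026) obtain minimax rates for Gaussian random designs with $p\asymp n$ and vanishing isotropic measurement error. Neither setting has a rank gap or reaches the regime $\lambda\to0$ with strong factors.

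### 6.2 Estimation Below the Spectral Threshold

Cai et al. (2021) use diagonal deletion to estimate the column space of a wide incomplete matrix. For fixed rank and bounded noise, they require $np\rho^2$ to exceed a polylogarithmic factor.

Estimating spectral moments by path or cycle statistics, when the matrix itself cannot be recovered, is an idea of Kong and Valiant (2017, 2018) and Khetan and Oh (2019). Step III adapts it. Projecting estimated moments onto a model and arguing by polynomial interpolation follows Wu and Yang (2020). Step II uses the max-norm ball of Srebro and Shraibman (2005), analyzed as in Guédon and Vershynin (2016).

### 6.3 Lower Bound Techniques

Comparing noisy observations with erasures underlies the information-percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Lemma B.1 is a version for quadratic losses, and Appendix C uses the accompanying sign-flip argument. Our chain design is suggested by the classical fact that low-order moments of a Jacobi matrix do not involve its last entries (Golub and Meurant, 2010). Lemma B.3 obtains equality of entire data distributions, responses included.

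## 7 Conclusion

For fixed ranks and balanced spectra, Theorem 4.1 settles how far out-of-sample guarantees in this model can be improved. We have not optimized the dependence of the constants on $r$, and growing ranks remain open. Theorems 4.2 and 4.3 locate consistency thresholds only, and the rates above those thresholds are also open.

## Appendix A: Proof of Theorem 4.1, Upper Bound

Put $\nu=1/(p\tau)$. The loss is at most 4, so we may assume $\nu\le1$ and $n\ge4r+2$.

In all upper-bound proofs, replace $x_i$ by $x_i/\sqrt p$. Let $H$ project onto $\mathrm{rowspan}(X)$, and set $\beta=\sqrt pH\beta^*$ and $\Sigma=n^{-1}\sum_{i\le n}x_ix_i^T$. The targets are then $\langle x_i,\beta\rangle$, and

$$\|x_i\|\le1,\qquad \kappa H\preceq\Sigma\preceq H,\qquad\|\beta\|^2\le1/\kappa.$$

Define

$$\Omega=H+\nu I,\qquad |a|_*^2=a^T\Omega a,\qquad \Lambda=1+\frac1\lambda,\qquad \Delta=\frac1n+\nu+\frac1{(n+m)p\tau^2}.$$

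Let $\Sigma_R$ be the average of $x_ix_i^T$ over a set $R$. The variance bound for sampling without replacement shows that $\omega=\max_\ell\|\Sigma_{R_\ell}-\Sigma\|$ satisfies $\mathbb E\omega^2\le C/n$. Likewise, $\Sigma_I$ and $\Sigma_J$ have mean squared distance at most $C/N$ from the average over all source rows.

*Key lemmas.*

**Lemma A.1.** *For any row $i$, let $T=\mathrm{off}(\tilde z_i\tilde z_i^T)$. For all $a,b\in\mathbb R^p$,*

$$\mathrm{Cov}(\tilde z_i)\preceq3\nu I,\qquad\|\mathbb ET-x_ix_i^T\|\le3\nu,\qquad\mathbb E(a^TTb)^2\le C|a|_*^2|b|_*^2.$$

**Lemma A.2.** *Let $Q_1,Q_2$ be $P_1,P_2$ with the rows $\tilde z_i$ replaced by $x_i$ and with $\hat U,\hat D,\hat V$ unchanged. There are a variable $\eta$ and an event $\mathcal E\subseteq\{\eta\le1\}$, determined by the split and the rows in $I\cup J$, such that:*

1. *$\mathbb E\eta^2+\mathbb P(\mathcal E^c)\le C\Delta$;*
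2. *every column of $P-[Q_1,Q_2]$ has $|\cdot|_*$-norm at most $\eta$, and $\|P_1^TP_2-Q_1^TQ_2\|_{\max}\le\eta$;*
3. *on $\mathcal E$, $s_q(Q_1^TQ_2)\ge\kappa^3/16$.*

**Lemma A.3.** *Condition on the split, and fix $a,b$ with $|a|_*,|b|_*\le C$. For $1\le k\le2r+1$,*

$$\mathbb E(a^TT_1\cdots T_kb-a^T\Sigma^kb)^2\le C\Big(\frac{\Lambda^{k-1}}n+\omega^2+\nu^2\|a\|^2\|b\|^2\Big).$$

*The bound also holds with $b=\beta$ and $T_kb$ replaced by $g_k$, with $a=\beta$ and $T_1a$ replaced by $g_1$, and, for $k\ge2$, with both replacements.*

**Lemma A.4.** *For $\vartheta,\tilde\vartheta\in\Theta$, with the corner entry of $M_1$ omitted,*

$$\|\alpha(\vartheta)-\alpha(\tilde\vartheta)\|\le C\max_{k\le2(r-q)+1}\|M_k(\vartheta)-M_k(\tilde\vartheta)\|_{\max}.$$

*Completing the proof.* Choose an orthonormal basis of $\mathrm{rowspan}(X)$ whose first $q$ vectors span the source rows. Since $\|\hat G\|_{\max}\le1$, we have $\hat D\preceq I$ and $\|Q_1\|,\|Q_2\|\le1$. So on $\mathcal E$ the true tuple $\vartheta$, written in this basis, lies in $\Theta$.

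On $\mathcal E$, each column $a$ of $P$ has $|a|_*\le3$ and $\nu\|a\|^2\le2\nu+2\eta^2$. Replacing $P$ by $[Q_1,Q_2]$ changes each $a^T\Sigma^kb$ by at most $C\eta$. Given the split, the blocks $R_\ell$ are independent of $P$. Lemmas A.2 and A.3 therefore give, for $1\le k\le 2r+1$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{j\le k}\|\hat M_j-M_j(\vartheta)\|_{\max}^2\Big]\le C\Big(\Delta+\frac{\Lambda^{k-1}}n\Big).\tag{1}$$

Write $\alpha=\alpha(\vartheta)$ and $\hat\alpha=\alpha(\hat\vartheta)$. Both have norm at most $C$. The matrix $Q_2M_0^{-1}Q_1^T$ is the orthogonal projector onto the source row space, which contains $x_{i_0}$. Hence the target equals $x_{i_0}^TQ_2\alpha$.

Row $i_0$ is independent of $P_2\hat\alpha$. Averaging over that row gives, on $\mathcal E$,

$$\begin{aligned}\mathbb E_{i_0}\big(\tilde z_{i_0}^TP_2\hat\alpha-x_{i_0}^T\beta\big)^2&\le\|H(P_2\hat\alpha-Q_2\alpha)\|^2+3\nu\|P_2\hat\alpha\|^2\\&\le C\big(\nu+\eta^2+\|\hat\alpha-\alpha\|^2\big).\end{aligned}\tag{2}$$

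By the definition of $\hat\vartheta$, its moments differ from those of $\vartheta$ by at most twice the estimation error. Combine Lemma A.4 with (1) and (2), and add $4\mathbb P(\mathcal E^c)$. The risk is at most $C(\Delta+\Lambda^{2(r-q)}/n)$. Since $r-q\le h$, this is the claimed bound. ∎

### A.1 Proof of Lemma A.1

Drop the row index and write $\tilde z_j=v_j(1+\zeta_j)$, where $v=x+w/\sqrt p$. The $\zeta_j$ are centered, independent of each other and of $v$, and have variance at most $1/\rho$. Since $K^2/p=\rho\nu$,

$$\mathrm{Cov}(v)\preceq\rho\nu I,\quad\mathbb Ev_j^2\le2\rho\nu,\quad\|v_j\|_{L^4}^2\le C\rho\nu,\quad\|\langle a,v\rangle\|_{L^4}\le C|a|_*.$$

The first two claims follow from

$$\mathrm{Cov}(\tilde z)=\mathrm{Cov}(v)+\mathrm{diag}(\mathbb Ev_j^2\,\mathbb E\zeta_j^2),\qquad \mathbb ET=\mathrm{off}(xx^T+\mathrm{Cov}(v)).$$

For the third, expand $\sum_{j\ne k}a_jb_kv_jv_k(1+\zeta_j)(1+\zeta_k)$ in $\zeta$.

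- The constant term is $\langle a,v\rangle\langle b,v\rangle-\sum_ja_jb_jv_j^2$. Its $L^2$-norm is at most $C|a|_*|b|_*+C\nu\|a\|\|b\|$.
- One linear term is $\sum_j\zeta_ja_jv_j(\langle b,v\rangle-b_jv_j)$. Its summands are orthogonal, so its second moment is at most $C\nu\|a\|^2|b|_*^2$. The other linear term is symmetric.
- The quadratic term has second moment at most $2\rho^{-2}\sum_{j\ne k}a_j^2b_k^2\,\mathbb Ev_j^2v_k^2\le C\nu^2\|a\|^2\|b\|^2$.

Finally, use $\nu\|a\|^2\le|a|_*^2$. ∎

### A.2 Proof of Lemma A.2

Let $\xi_i=\tilde z_i-x_i$ and $\xi_I(s)=N^{-1}\sum_{i\in I}s_i\xi_i$. With suprema over $s,s'\in[-1,1]^N$, define

$$\eta=\sup|\xi_I(s)|_*+\sup|\xi_J(s')|_*+\sup|\langle\xi_I(s),\xi_J(s')\rangle|.$$

*Bounding $\eta$.* Condition on the split. Let $\bar\xi$ be $\xi_I(s)$ at independent uniform signs $s$, so $\mathrm{Cov}(\bar\xi)\preceq3\nu I/N$. For a bounded set $\mathcal A$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

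$$\Big\|\sup_{a\in\mathcal A}\frac1N\sum_{i\in I}|\langle a,\xi_i\rangle|\Big\|_{L^2}\le\sqrt{3\nu}\,\sup_{a\in\mathcal A}\|a\|+4\Big\|\sup_{a\in\mathcal A}|\langle a,\bar\xi\rangle|\Big\|_{L^2}.\tag{3}$$

Take $\mathcal A$ to be the image of the unit ball under $\Omega^{1/2}$. Since $\mathrm{tr}\,\Omega=r+p\nu$, we get $\mathbb E\sup|\xi_I(s)|_*^2\le C(\nu+p\nu^2/N)$. The same holds for $J$.

Next condition on the rows in $J$ and take $\mathcal A=\{\xi_J(s')\}$. The first term on the right of (3) is at most $\sqrt3\sup|\xi_J(s')|_*$. The supremum in the second is $N^{-1}\sum_{j\in J}|\langle\xi_j,\bar\xi\rangle|$, whose unconditional second moment is at most $9p\nu^2/N$. Thus

$$\mathbb E\eta^2\le C(\nu+p\nu^2/N)\le C\Delta.$$

*Claim 2.* Let $G_0=[\langle x_i,x_j\rangle]_{i\in I,j\in J}\in\mathcal C$. Expanding $G$ shows that $|s^T(G-G_0)s'|\le N^2\eta$ for all $s,s'\in[-1,1]^N$. The entries of $\sqrt N\hat U\hat D=\hat G\hat V/\sqrt N$ lie in $[-1,1]$, as do those of $\sqrt N\hat V\hat D$. Taking their columns as $s$ and $s'$ proves the claim.

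*Claims 1 and 3.* Grothendieck's inequality states that $|\langle M,F\rangle|\le2\sup_{s,s'}s^TMs'$ for every matrix $M$ and every $F\in\mathcal C$. With the projection inequality, it gives

$$\|\hat G-G_0\|_F^2\le\langle G-G_0,\hat G-G_0\rangle\le4N^2\eta.$$

Let $\mathcal E$ be the event that $\eta\le c$ and that $\Sigma_I,\Sigma_J$ are within $\kappa/2$ of the source average. Markov's inequality gives $\mathbb P(\mathcal E^c)\le C\Delta$.

On $\mathcal E$ we have $s_q(G_0/N)\ge\kappa/2$, so $\hat D\succeq(\kappa/2-2\sqrt\eta)I$. Also, $Q_1^TQ_2=\hat D\hat U^T(G_0/N)\hat V\hat D$ is within $2\sqrt\eta$ of $\hat D^3$. Claim 3 follows for small $c$. ∎

### A.3 Proof of Lemma A.3

Let $\bar T_\ell=\mathbb ET_\ell$ and $\bar g_\ell=\mathbb Eg_\ell=\Sigma_{R_\ell}\beta$. By Lemma A.1, $\|\bar T_\ell-\Sigma_{R_\ell}\|\le3\nu$, and so $|\bar T_\ell u|_*\le C|u|_*$. The rows are independent, and $y_i$ is independent of $\tilde z_i$. Hence, for fixed $u,v$,

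$$\mathbb E\big(u^T(T_\ell-\bar T_\ell)v\big)^2\le\frac Cn|u|_*^2|v|_*^2,\qquad\mathbb E\big(u^T(g_\ell-\bar g_\ell)\big)^2\le\frac Cn|u|_*^2.\tag{4}$$

Sum (4) over the columns $u$ of $\Omega^{1/2}$. Since $\mathrm{tr}\,\Omega^2\le4r+p\nu^2$ and $p\nu^2/n=1/\lambda$,

$$\mathbb E|T_\ell v|_*^2\le C\Lambda|v|_*^2,\qquad\mathbb E|g_\ell|_*^2\le C\Lambda.\tag{5}$$

Now telescope:

$$a^T(T_1\cdots T_k-\bar T_1\cdots\bar T_k)b=\sum_{\ell=1}^ka^T\bar T_1\cdots\bar T_{\ell-1}(T_\ell-\bar T_\ell)T_{\ell+1}\cdots T_kb.$$

By independence of the blocks, (4) and (5), the $\ell$th term has second moment at most $C\Lambda^{k-\ell}/n$.

In the mean $a^T\bar T_1\cdots\bar T_kb$, replacing every $\bar T_\ell$ by $\Sigma_{R_\ell}$ costs at most $C\nu\|a\|\|b\|$. Replacing these by $\Sigma$ costs at most $C\omega\|Ha\|\|Hb\|\le C\omega$.

For endpoints $g_1$ or $g_k$, use the second inequalities of (4) and (5) in the same argument. ∎

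### A.4 Proof of Lemma A.4

The matrix $\Pi=Q_2M_0^{-1}Q_1^T$ projects onto the first $q$ coordinates. Put $\mathcal N=\ker\Pi$ and $A=(I-\Pi)\Sigma$. Substituting the formula for $\Pi$ shows that

$$F_j=B^T\Sigma A^jB\ \text{ is a polynomial in the entries of }M_0^{-1},M_1,\dots,M_{j+1}.\tag{6}$$

The rows $Q_1^T\Sigma A^jB$ of $F_j$ do not involve the corner entry of $M_1$.

For the inner product $\langle a,b\rangle_\Sigma=a^T\Sigma b$, the operator $A$ is self-adjoint and positive semidefinite, with range $\mathcal N$. Its $r-q$ nonzero eigenvalues are those of the compression of $\Sigma$ to $\mathcal N$, so they lie in $[\kappa,1]$.

Let $\psi(x)=\prod_t(1-x/t)$, where $t$ runs over the nonzero eigenvalues of both $A$ and $\tilde A$. This polynomial has degree $2(r-q)$ and bounded coefficients, and $\psi(A)$ is the $\Sigma$-orthogonal projector with kernel $\mathcal N$. Since $\beta-Q_2\alpha\in\mathcal N$,

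$$\big(Q_1^T\Sigma\psi(A)Q_2\big)\,\alpha=Q_1^T\Sigma\psi(A)\beta.\tag{7}$$

For $a$ in the range of $\Pi$,

$$a^T\Sigma\psi(A)a=\min_{v\in\mathcal N}\|a-v\|_\Sigma^2\ge\kappa\|a\|^2.$$

Also $s_q(Q_1),s_q(Q_2)\ge\kappa^3/16$. So the matrix in (7) has inverse of norm at most $C$.

Equation (7) holds for $\tilde\vartheta$ with the same $\psi$. By (6), the coefficients of the two linear systems differ by at most $C$ times the stated moment difference. Their solutions therefore do too. ∎

## Appendix B: Proof of Theorem 4.1, Lower Bound

We use Le Cam's bound in the following form. If two hypotheses have targets $\delta$ apart and data laws within total variation $1/2$, then under their equal mixture any estimator errs by at least $\delta/2$ with probability at least $1/4$. We bound total variation by $\sqrt{\mathrm{KL}/2}$. Two random signs with means $u,v\in[-\frac12,\frac12]$ have $\mathrm{KL}\le C(u-v)^2$.

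### B.1 Reduction to Erasures

**Lemma B.1.** *Let $(\phi,\phi_0,D,S)$ be jointly distributed, with $\phi$ a vector, $\phi_0$ a scalar and $S$ a finite array of signs. Let $\chi_{ij}\in[0,1]$ be i.i.d. and independent of these. Given all of this, let $O_{ij}$ be independent signs with means $\chi_{ij}S_{ij}$.*

*For every estimator $b(D,\chi,O)$, the risk $\mathbb E(\langle\phi,b\rangle-\phi_0)^2$ is attained by a randomized estimator that sees $D$ and sees each $S_{ij}$ independently with probability $\mathbb E\chi_{ij}^2$.*

*Proof.* For fixed $(D,\chi)$, write $b$ as a polynomial that is affine in each $O_{ij}$. Substitute $O'_{ij}=S_{ij}\pi'_{ij}/\chi_{ij}$, with independent $\pi'_{ij}\sim\mathrm{Bernoulli}(\chi_{ij}^2)$. If $\chi_{ij}=0$, substitute a fair sign instead.

Conditionally, $O'_{ij}$ and $O_{ij}$ have the same first two moments. The loss has degree at most two in each variable, so its expectation is unchanged. The mask $\pi'$ is i.i.d. and independent of $(\phi,\phi_0,D,S)$, and $\chi$ can be simulated from it. ∎

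In Appendices B and D, each $y_i$ is a random sign with mean $\langle x_i,\beta^*\rangle$. The noisy entries $x_{ij}+w_{ij}$ are independent, take values $\pm K$, and have means $x_{ij}$. Hoeffding's lemma gives Assumptions 3.1 and 3.2.

These entries can be generated as $KO_{ij}$. Here $S_{ij}$ is a sign with mean $x_{ij}$, and $\chi_{ij}$ equals $1/K$ if the entry is observed and $0$ otherwise. By Lemma B.1, it suffices to prove lower bounds in the *erasure experiment*, which shows $y$ and shows each $S_{ij}$ with probability $\tau$.

The revealed training entries form a bipartite graph on rows and columns. A *$k$-tree* is a subtree with $k$ rows in which no column is a leaf. Every row in a component with at least $k$ rows lies in a $k$-tree, as one sees by adding rows one at a time.

**Lemma B.2.** *Let $p\tau\ge1$ and $2\le k\le2r+1$.*

1. *The expected number of $k$-trees is at most $Cn\lambda^{k-1}$.*
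2. *If $\tau\le1/2$, there is no $k$-tree with probability at least $\exp(-Cn\lambda^{k-1})$.*
3. *The probability of a cycle is at most $\sum_{j\ge2}\lambda^j$.*

*Proof.* A $k$-tree with $j$ columns has $k+j-1\ge2j$ edges, so $j\le k-1$. Each of the finitely many shapes has expected count at most

$$n^kp^j\tau^{k+j-1}=n(n\tau)^{k-1}(p\tau)^j\le n\lambda^{k-1}.$$

Harris's inequality says that decreasing events of independent edges are positively correlated. With $1-x\ge e^{-2x}$ on $[0,\frac12]$, this gives part 2. The expected number of cycles with $j$ rows is at most $n^jp^j\tau^{2j}=\lambda^j$. ∎

### B.2 The First Three Terms

Split the columns into $r$ groups of size at least $p/(2r)$, and let $\ell(j)$ be the group of column $j$. Given signs $t_j$, factors $f_i\in\mathbb R^r$ and $\gamma\in\mathbb R^r$, put

$$x_{ij}=t_jf_{i,\ell(j)},\qquad\beta_j^*=\frac{t_j\gamma_{\ell(j)}}{|\text{group }\ell(j)|}.\tag{8}$$

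Then $\langle x_i,\beta^*\rangle=\langle f_i,\gamma\rangle$, and $s_r(X)^2\ge\frac p{2r}\,s_r(\sum_{i\le n}f_if_i^T)$.

Each test row has $f_i=a_ie_\ell$, where $e_\ell$ is a coordinate vector, $\frac14\le|a_i|\le1$, and $\ell$ cycles through $r'$ *tested* groups. Thus $s_{r'}(X')^2\ge mp/(64r^2)$. Subspace inclusion holds whenever the training factors span $\mathbb R^r$.

In this subsection, the training factors cycle through $e_1/2,\dots,e_r/2$. All models below then lie in $\mathcal P$.

*The term $1/n$.* Take $t_j=1$, $a_i=1/2$ and $\gamma=\pm\delta\mathbf 1$ with $\delta=c/\sqrt n$. The divergence is at most $Cn\delta^2$ and the targets differ by $\delta$. Hence $\mathcal R\ge c/n$.

*The next two terms.* Take $\gamma=\mathbf 1$, independent uniform signs $t_j$, and independent uniform $a_i\in\{\frac14,\frac14+\delta\}$ with $\delta\le\frac14$. To bound the error on test row $i$, reveal all other $a_{i'}$.

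Given the mask, the columns are independent, and a column with one revealed entry shows a fair sign. So a column's law depends on $a_i$ only if it is revealed in row $i$ and in another row. Each such column contributes at most $C\delta^2$ to the divergence, as follows by also revealing $t_j$. Thus

$$\mathrm{KL}\le C\delta^2\,p\tau\,\big(1\wedge(n+m)\tau\big).$$

Le Cam's bound, averaged over $i$, gives

$$\mathcal R\ge c\Big(1\wedge\max\Big\{\frac1{p\tau},\frac1{(n+m)p\tau^2}\Big\}\Big).$$

### B.3 The Chain Design

Fix a length $L\ge1$ and a parameter $d\in[1,2]$. Each training row independently draws uniform signs $u_1,\dots,u_L$ and a variable $u_0$ specified below. Define

$$b_0=u_0,\qquad b_\ell=u_\ell-u_{\ell-1}\ \ (1\le\ell<L),\qquad b_L=du_L-u_{L-1},$$

$$\theta=u_0+\dots+u_{L-1}+\frac{u_L}d=\sum_{\ell=0}^L(L-\ell+d^{-2})\,b_\ell.$$

In (8), the group of *level* $\ell$ has factor $b_\ell/6$ and coefficient $\gamma_\ell=(L-\ell+d^{-2})/(2r)$. The mean response is $\theta/(12r)$. Columns of levels $1,\dots,L$ have independent uniform signs $t_j$, and test rows have $a_i=1/2$. There are two versions.

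- *Version A.* Here $L=h$ and $u_0$ is a uniform sign. Besides levels $0,\dots,h$, there are $r'-1$ spare groups. Each has coefficient zero, and its factor is a further independent sign divided by 6. The tested groups are level 0 and the spare groups, and $t_j=1$ on them.
- *Version B.* Here $L=r$ and $u_0=0$. The groups are levels $1,\dots,r$, and levels $1,\dots,r'$ are tested.

In both versions, a row's factor vector is a linear image of $r$ independent signs, and the inverse map has norm at most $6r$. Let $\mathcal G$ be the event that the empirical second-moment matrix of these signs is at least $I/2$. Chebyshev's inequality in Frobenius norm gives $\mathbb P(\mathcal G^c)\le4r^2/n$.

On $\mathcal G$ we have $s_r(X)^2\ge np/(144r^3)$, so the model lies in $\mathcal P$. The minimax risk is therefore at least the Bayes risk for the loss multiplied by $\mathbf 1_{\mathcal G}$. Lemma B.1 applies to this loss, with $\mathbf 1_{\mathcal G}$ absorbed into $(\phi,\phi_0)$.

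From now on, restrict the graph to columns of levels $1,\dots,L$. Given the mask and $d$, its components are independent.

**Lemma B.3.** *On a component that is a tree with at most $2L$ rows, the joint law of the variables $u_{i0}$, $y_i$ and the revealed $S_{ij}$ does not depend on $d$.*

*Proof.* The variables are signs, apart from the constant $u_0=0$ in Version B. Their law is therefore determined by expectations of products of distinct variables. Take such a product, and let $F$ be the set of edges that it uses.

Averaging over $t$ gives zero unless every column has even degree in $F$. In that case, the expectation is a constant times a product over rows of moments

$$\mathbb E\Big[u_0^{k}\,\theta^{k'}\prod_{j:(i,j)\in F}b_{\ell(j)}\Big],\qquad k,k'\in\{0,1\}.\tag{9}$$

These moments have two properties.

**(i)** *If row $i$ has at most one edge of level $L$ in $F$, then (9) does not depend on $d$.* The only term involving $u_L$ that survives averaging contains $(u_L/d)(du_L)=1$.

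**(ii)** *If row $i$ has an edge of level $\ell\ge2$ in $F$, and all its other edges in $F$ have level at most $\ell-2$, then (9) is zero.* Condition on $u_0,\dots,u_{\ell-2}$, which determines the factors from the other edges. The conditional means of $b_\ell$ and $\theta b_\ell$ are $0$ and $1-1=0$.

Suppose the expectation is nonzero for some $d$. Define the *branch* of $(i,j)\in F$ as the component of $F\setminus\{(i,j)\}$ containing row $i$. We claim that an edge of level $\ell$ has at least $\ell$ rows in its branch.

Use induction on the size of the branch. The claim is trivial for $\ell=1$. For $\ell\ge2$, property (ii) gives another edge $(i,j')\in F$ of level at least $\ell-1$. Column $j'$ has even degree, so there is an edge $(i',j')\in F$ with $i'\ne i$. Since $F$ is a forest, the branch of $(i',j')$ lies inside that of $(i,j)$ and omits $i$. By induction it has at least $\ell-1$ rows, which proves the claim.

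If the expectation depends on $d$, then by (i) some row has two edges of level $L$. Each of those two columns has a further edge in $F$. The branches of these further edges are disjoint, omit that row, and have at least $L$ rows each. The component would then have at least $2L+1$ rows, a contradiction. ∎

### B.4 The Fourth Term

We may assume $h\ge1$, $\lambda\le1/4$, $p\tau\ge1$ and $n\ge32r^2$. Otherwise Section B.2 already gives $\mathcal R\ge c(1\wedge1/(n\lambda^{2h}))$.

Use Version A and compare $d=1$ with $d=1+\delta$, where $\delta\le1$. On test rows of level 0, the targets differ by at least $c\delta$.

Reveal the training factors of the tested groups. The entries in those groups can then be simulated, and the spare factors are independent of everything else. The test data are independent of the training data, and their law does not depend on $d$. Only the components of the graph remain.

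Suppose the graph is a forest. By Lemma B.3, components with at most $2h$ rows contribute no divergence.

In a component with $k>2h$ rows, entries in leaf columns are independent fair signs and can be discarded. At most $2k-2$ entries and $k$ responses remain. Given $(u,t)$, whose law does not depend on $d$, these are independent signs. Their means lie in $[-\frac12,\frac12]$ and change by at most $C\delta$. So the component contributes at most $Ck\delta^2$.

Every row in such a component lies in a $(2h+1)$-tree. By Lemma B.2, the total variation distance is at most

$$\sum_{j\ge2}\lambda^j+C\delta\sqrt{n\lambda^{2h}}\le\frac12\qquad\text{for }\ \delta^2=c\Big(1\wedge\frac1{n\lambda^{2h}}\Big).$$

Each level-0 test row thus has error at least $c\delta$ with probability at least $1/4$. Since $\mathbb P(\mathcal G^c)\le1/8$, and these rows form at least a $1/(2r)$ fraction of the test set, $\mathcal R\ge c\delta^2$. Together with Section B.2, this proves the lower bound. ∎

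## Appendix C: Proof of Theorem 4.2

### C.1 Sufficiency

Set the corner entry of $\hat M_1$ to $\|y\|^2/n-\sigma^2$. It is unbiased for $\beta^T\Sigma\beta$ and has variance at most $C/n$, so (1) holds with this entry included. In Step IV, use only $k\le r-q+1$.

**Lemma C.1.** *If $M_k(\vartheta)=M_k(\tilde\vartheta)$ for all $k\le r-q+1$, corner entries included, then $\alpha(\vartheta)=\alpha(\tilde\vartheta)$.*

If $n\lambda^h\to\infty$, then (1) shows that these moments are estimated consistently, uniformly over $\mathcal P$. Lemma C.1 and compactness of $\Theta$ imply that $\mathbf 1_{\mathcal E}\|\hat\alpha-\alpha\|\to0$ in probability, uniformly. This variable is bounded, so (2) gives $\mathcal R_\sigma\to0$.

*Proof of Lemma C.1.* Put $k=r-q$, use the notation of Section A.4, and suppose $\alpha\ne\tilde\alpha$. Define

$$v_1=\beta-Q_2\alpha,\quad v_2=\beta-Q_2\tilde\alpha,\quad\tilde v_1=\tilde\beta-\tilde Q_2\alpha,\quad\tilde v_2=\tilde\beta-\tilde Q_2\tilde\alpha.$$

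Then $v_1,\tilde v_2\in\mathcal N$, while $v_2,\tilde v_1\notin\mathcal N$.

For a pair of polynomials $f=(f_1,f_2)$, let $v(f)=f_1(A)v_1+f_2(A)v_2$, and define $\tilde v(f)$ likewise. By (6),

$$\langle v(f),v(g)\rangle_\Sigma=\langle\tilde v(f),\tilde v(g)\rangle_{\tilde\Sigma}\quad\text{whenever }\deg f+\deg g\le k.$$

For $0\le j\le k$, define a form $\Phi_j$ on pairs of degree at most $\lfloor j/2\rfloor$. It equals $\|v(f)\|_\Sigma^2$ for even $j$ and $\langle v(f),Av(f)\rangle_\Sigma$ for odd $j$. These forms are the same in both models. We show by induction that each is positive definite. Suppose $\Phi_j(f)=0$.

*Even $j$.* Then $v(f)=\tilde v(f)=0$. Reducing modulo $\mathcal N$ gives $f_2(0)=f_1(0)=0$. If $j=0$, then $f=0$. Otherwise $f(x)=xg(x)$ with $Av(g)=0$, so $\Phi_{j-1}(g)=0$ and again $f=0$.

*Odd $j$.* Then $Av(f)=\tilde A\tilde v(f)=0$, so both vectors are orthogonal to $\mathcal N$ in their respective inner products. Hence $\langle v(f),v_2\rangle_\Sigma=\langle\tilde v(f),\tilde v_2\rangle_{\tilde\Sigma}=0$. Since $v(f)\in\mathcal N+\mathbb Rv_2$, it follows that $v(f)=0$. So $\Phi_{j-1}(f)=0$ and $f=0$.

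But $\Phi_k$ is singular. For even $k$, it has rank at most $k+1$ on a space of dimension $k+2$. For odd $k$, it has rank at most $k$ on a space of dimension $k+1$. This is a contradiction. ∎

### C.2 Necessity

Suppose $n\lambda^h$ is bounded along a subsequence. Then $h\ge1$ and $\tau\to0$ along it.

Use (8) with Gaussian noise and $\gamma=\mathbf 1$. The groups are levels $0,\dots,h$ and $r'-1$ spare groups. Divide the training rows as evenly as possible among the same $r$ labels, and choose the design as follows.

- A training row of level $\ell<h$ has $f_i=u_i(e_\ell-e_{\ell+1})$, with an independent uniform sign $u_i$. Every other training row has the coordinate vector of its label.
- Columns of levels $1,\dots,h$ have independent uniform signs. Columns of level 0 share one uniform sign $t_0$. Spare columns have sign 1.
- Level 0 and the spare groups are tested, with $a_i=t_0$ on level 0 and $a_i=1$ otherwise.

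Here $s_r(X)^2\ge np/(4r^4)$, so the model lies in $\mathcal P$. Neither $y$ nor $X'$ depends on the random signs. The target on level-0 test rows is $t_0$.

Only the nonzero training entries carry information about the signs, and they equal $\pm1$. Observing such an entry in Gaussian noise has the form of Lemma B.1, with $O_{ij}=\mathrm{sign}(z_{ij})$ and $\chi_{ij}=\tanh(|z_{ij}|/K^2)$. For a missing entry, $\chi_{ij}=0$. Since

$$\mathbb E\chi_{ij}^2\le\rho(1+K^2)/K^4\le2\tau,$$

we may reveal each nonzero entry exactly with probability $2\tau$.

A revealed path from a level-0 column to a level-$h$ row visits at least $h+1$ rows. By Lemma B.2 with $2\tau$ in place of $\tau$, there is no such path with probability at least $\exp(-Cn\lambda^h)$.

On that event, flip $t_0$ and all signs in the components that meet level-0 columns. This preserves the prior and the data, so $t_0$ is uniform given the data. Hence $\mathcal R_{\rm Gauss}\ge c\exp(-Cn\lambda^h)$, which does not tend to zero. ∎

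## Appendix D: Proof of Theorem 4.3

### D.1 Sufficiency

Use the scaling of Appendix A and only the blocks $R_\ell$. Let $\mu$ be the spectral measure defined by $\int x^k\,d\mu=\beta^T\Sigma^k\beta$. It has at most $r$ atoms, all in $[\kappa,1]$, and mass at most $1/\kappa$.

Such a measure is determined by its moments of orders $2,\dots,2r+1$. Indeed, the difference of two such measures has at most $2r$ atoms, and the corresponding Vandermonde matrix is invertible.

If $n\lambda^{2r}\to\infty$, Lemma A.3 shows that the statistics $g_1^TT_2\cdots T_{k-1}g_k$ estimate these moments consistently, uniformly over $\mathcal P$. Fit a measure of the same kind by minimum distance, with atom locations $\hat t_1,\dots,\hat t_r$. Write

$$\hat\psi(x)=\prod_{i=1}^r(1-x/\hat t_i)=1-\sum_{k=1}^r\hat a_kx^k.$$

This polynomial vanishes on the fitted atoms. By compactness and the uniqueness above, $\|\hat\psi(\Sigma)\beta\|^2=\int\hat\psi^2\,d\mu\to0$ in probability, uniformly. It is bounded, so it also tends to zero in mean.

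Put $\hat b=\sum_k\hat a_kT_1\cdots T_{k-1}g_k$. The coefficients $\hat a_k$ are bounded, so

$$\|H\hat b-\beta\|\le\|\hat\psi(\Sigma)\beta\|+C\sum_{k=1}^r\|HT_1\cdots T_{k-1}g_k-\Sigma^k\beta\|.$$

Apply Lemma A.3 with $a$ ranging over an orthonormal basis of $\mathrm{rowspan}(X)$. The right side tends to zero in $L^2$. Taking $\hat\beta=\hat b/\sqrt p$ gives $\mathcal R_{\rm train}\to0$.

### D.2 Necessity

Suppose $n\lambda^{2r}\le C_0$ along a subsequence, so that $\lambda,\tau\to0$. Constants may now depend on $C_0$.

Use Version B of the chain design in the erasure experiment, with $d$ uniform on a fixed set of $4r+3$ points in $[1,2]$. The error on a test row of level 1 is

$$E=\frac12\sum_{j:\ell(j)=1}t_j\hat\beta_j-\frac{r-1+d^{-2}}{4r}.$$

By Lemma B.2, with probability at least $c$ the graph is a forest whose components have at most $2r$ rows. Fix such a mask, the data, and any randomness of the estimator. Then $\hat\beta$ is fixed, and by Lemma B.3 the parameter $d$ is still uniform.

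*The conditional bias.* We claim that $\mathbb E[t_j\mid\text{data},d]$ is a polynomial in $d$ of degree at most $4r$. Only the component of $j$ matters. After discarding its other leaf columns, at most $4r$ entries remain.

In Bayes' formula, the denominator does not depend on $d$, by Lemma B.3. The numerator is a linear combination of products of the moments (9). No negative power of $d$ occurs in (9), since $u_L/d$ survives averaging only when multiplied by some $du_L$. Each entry contributes at most one power of $d$, which proves the claim.

It follows that

$$\mathbb E[E\mid\text{data},d]=\varphi(d)-\frac{d^{-2}}{4r}$$

for a polynomial $\varphi$ of degree at most $4r$. The nonzero polynomial $4rd^2\varphi(d)-1$ cannot vanish at $4r+3$ points. So, on our fixed set, $d^{-2}/(4r)$ has positive distance from the linear space of such polynomials. Whatever $\hat\beta$ is, some value of $d$ therefore has $|\mathbb E[E\mid\text{data},d]|\ge c$.

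*From bias to probability.* Call a variable $V$ *regular* if $\|V-a\|_{L^4}\le C\|V-a\|_{L^2}$ for every real $a$. Two operations preserve regularity, with a bounded change of constant.

- A sum of any number of independent regular variables is regular, by expanding its centered fourth moment.
- A mixture of regular laws with weights at least $c$ is regular. Its fourth moment about $a$ is at most the largest among the mixed laws, and its second moment is at least $c$ times the largest.

Condition on the data and $d$. Within a component, the row signs $u$ take at most $2^{2r^2}$ values. Each value has posterior probability at least $c$, because leaf columns are uninformative about $u$ and at most $6r$ other signs are observed, all with means in $[-\frac12,\frac12]$.

Given also $u$, the $t_j$ are independent. Each takes both values with probability at least $c$, since its column has at most $2r$ revealed entries. So each component's contribution to $E$ is regular. The components are independent, so $E$ is regular.

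The Paley–Zygmund inequality gives

$$\mathbb P\big(E^2\ge\tfrac12\mathbb EE^2\big)\ge\frac{(\mathbb EE^2)^2}{4\,\mathbb EE^4}\ge c$$

under this conditional law. Averaging over $d$, the data and the mask yields $\mathbb P(|E|\ge c)\ge c$. Since $\mathbb P(\mathcal G^c)\to0$, we obtain $\mathbb E[\mathbf 1_{\mathcal G}E^2]\ge c$, and hence $\mathcal R_{\rm train}\ge c$ along the subsequence.

When $K=1$, the original experiment is the erasure experiment, so the probability bound applies to it directly. The target lies in $[0,\frac14]$, so truncation leaves an error of at least $|E|\wedge\frac34$. This proves the last assertion. ∎
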